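# A note on the binding cuts and the simulated states of the SDDP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Stochastic Dual Dynamic Programming (SDDP) algorithm, with exact expectations, on convex control problems. The cost is strictly convex in the control, and the dynamics contain an additive noise which has a density and is observed before the decision. The laws of the simulated states are known to converge weakly to the optimal law, and we ask whether they converge in total variation. We prove that the number of independent cuts binding at a simulated state has a limit law, determined by the optimal policy. For strongly convex costs this limit is, given the noise, one plus a sum of independent Bernoulli variables whose parameters $\lambda_i$ are the eigenvalues of the optimal feedback gain. If moreover the optimal state has a density, the total variation distance tends to $1-\mathbb E\prod_i(1-\lambda_i)$, which is positive unless the gain vanishes. For smooth, strongly convex two-stage problems with a scalar state we also compute the leading term of the error. It is strictly smaller than with trial points drawn independently from the optimal distribution itself.

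**Keywords** Dynamic programming, binding cuts, total variation, Steiner formula, interval splitting

**Mathematics Subject Classification** 90C15 · 90C39 · 52A41

## 1 Introduction

The SDDP algorithm of Pereira and Pinto [17] approximates Bellman functions by maxima of cuts, computed at states obtained by simulating the current policy. Its convergence for finitely supported noise was established in [18,10]. Barty [3] treated general noise and costs strictly convex in the control. He showed that the law of the simulated state converges weakly to the optimal one, which supports the view that SDDP learns where to place its cuts. Later work has bounded the number of iterations [13,21,9], most recently with a polynomial dependence on the horizon [14] and, for a variant under strong convexity, with no dependence on the dimension [2]. These results control values and decisions. They do not say how the simulated states lie with respect to the cuts, or whether a late forward pass is statistically indistinguishable from an optimal trajectory.

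We answer both questions when an additive noise with a density is observed before the decision. A polyhedral model attracts the next state to its kinks. The kinks become weaker as cuts accumulate, but also more numerous, and the two effects balance. Theorem 1 gives the joint limit law of the numbers of binding cuts. Theorem 2 deduces the exact limit of the total variation distance when the optimal state has a density. Neither result requires smooth Bellman functions, and both allow constraints on states and controls. Theorem 3 shows, for smooth two-stage problems in dimension one, that the attraction to kinks improves the leading constant of the error. To our knowledge these three theorems are new.

Our main tool is a local Steiner formula. Such formulas and their weak continuity are classical, for convex functions [7] and for convex bodies with a strictly convex gauge [12,11]. Their coefficients have been used to describe solutions of random conic programs [1]. We prove the version needed here. Theorem 3 also relies on the limit theory of interval splitting [6,4].

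The paper has five sections. The second sets out the model and the third the algorithm. The fourth contains the results and their proofs, and the last discusses their scope.

## 2 General framework

We write $|E|$ for Lebesgue measure and $d_{TV}(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$.

**Definition 1** *A pair $(V,h)$ of convex functions from $\mathbb R^d$ to $\mathbb R\cup\{+\infty\}$ is admissible if:*

- *$V$ is continuous on a polytope $K$ with nonempty interior, and is $+\infty$ outside $K$;*
- *$h$ is proper and lower semicontinuous, and is strictly convex on its domain, which is compact.*

*We denote by $f$ and $g$ the Legendre transforms of $V$ and $h$. We write $(V_n,h_n)\to(V,h)$ if $K$ is fixed, $V_n\to V$ uniformly on $K$, and $g_n\to g$ pointwise.*

The functions $f$ and $g$ are finite and $g$ is $C^1$. The domain of $h$ may have empty interior. For $r>0$ and $z\in K+r\operatorname{dom}h$, the problem

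$$e_r(z):=\min\{V(y)+r\,h(v)\mid y+rv=z\}\tag{1}$$

has a unique solution $(y_r(z),v_r(z))$. Set $D_r:=\operatorname{int}(K+r\operatorname{dom}h)$. We omit the index when $r=1$.

The Legendre transform of $e_r$ is $f+rg$, and

$$\partial e_r(z)=\partial V(y_r(z))\cap\partial h(v_r(z)).\tag{2}$$

For every $p$ in this set, $v_r(z)=\nabla g(p)$. Conversely, if $\partial V(y)\cap\partial h(v)\neq\emptyset$, then $(y,v)$ solves (1) for $z=y+rv$. The set (2) is nonempty and bounded exactly when $z\in D_r$ [19, Theorem 23.4]. Hence

$$Z_r(z):=y(z)+r\,v(z)$$

is a bijection from $D$ onto $D_r$, with inverse $y_r+v_r$.

**Proposition 1** *If $(V_n,h_n)\to(V,h)$ and $z_n\to z\in D_r$, then $z_n\in D^n_r$ for large $n$, and $(e^n_r,y_r^n,v^n_r)(z_n)\to(e_r,y_r,v_r)(z)$. In particular $Z_r$ is a homeomorphism, and $Z^n_r\to Z_r$ and $(Z^n_r)^{-1}\to Z_r^{-1}$ uniformly on compact subsets of $D$ and $D_r$ respectively.*

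*Proof* The convex functions $f_n+rg_n-\langle z_n,\cdot\rangle$ converge locally uniformly to $f+rg-\langle z,\cdot\rangle$, which is coercive. For large $n$ their sets of minimizers $\partial e_r^n(z_n)$ are therefore nonempty and uniformly bounded. The minima converge, and cluster points of minimizers belong to $\partial e_r(z)$. Since $\nabla g_n\to\nabla g$ locally uniformly [19, Theorem 25.7], we get $v^n_r(z_n)\to v_r(z)$. The other claims follow. ∎

Suppose that $V$ is polyhedral. The relative interiors of the nonvertical faces of its epigraph project onto a finite partition of $K$ into *cells*. Call *cuts* all the inequalities describing the epigraph, including those describing $K$. Then $y$ lies in a cell of codimension $j$ exactly when the cuts binding at $(y,V(y))$ have rank $j+1$.

### 2.1 Optimization model

The noise at time $t=0,\dots,T-1$ is $\xi_t=(\eta_t,\zeta_t)$. The component $\zeta_t\in\mathbb R^d$ is an inflow, and $\eta_t$ collects the other random data. The control $U_t$ is chosen after $\xi_t$ is observed. We consider

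$$\begin{cases}\min\ \mathbb E\Big[\sum_{t=0}^{T-1}c_t(X_t,U_t,\eta_t)+\Phi_T(X_T)\Big],\\[2pt] X_{t+1}=A_t(\eta_t)X_t+B_t(\eta_t)U_t+\zeta_t,\qquad X_0=x_0,\\[2pt] U_t\in M_t(X_t,\eta_t),\qquad X_{t+1}\in K_{t+1}.\end{cases}\tag{3}$$

Here $K_0=\{x_0\}$, and $K_1,\dots,K_T$ are polytopes with nonempty interior.

**Assumption 1**

1. *The $\xi_t$ are independent and compactly supported. Given $\eta_t$, the inflow $\zeta_t$ has a density $\rho_t(\cdot\mid\eta_t)$.*
2. *$A_t,B_t,c_t,\Phi_T$ are continuous and $\Phi_T$ is convex. The cost $c_t$ is convex in $(x,u)$ and strictly convex in $u$.*
3. *$M_t$ is a continuous correspondence with nonempty compact values, and each $M_t(\cdot,\eta)$ has a convex graph.*
4. *For every $x\in K_t$ and every $(\eta,\zeta)$ in the support of $\xi_t$, some control is feasible.*

We speak of the *strongly convex case* when each $c_t$ is $\alpha$-strongly convex in $u$ for some $\alpha>0$.

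Define

$$h_{t,x,\eta}(v):=\min\{c_t(x,u,\eta)\mid u\in M_t(x,\eta),\ A_t(\eta)x+B_t(\eta)u=-v\}.$$

If $V$ is convex and continuous on $K_{t+1}$, the pair $(V,h_{t,x,\eta})$ is admissible. The transform $g$ is continuous in $(x,\eta)$ by Berge's theorem, and $\nabla g$ is Lipschitz in the strongly convex case.

The stage problem with future cost $V$ is problem (1) with $r=1$ and $z=\zeta_t$. The next state is $y(\zeta_t)$, and the Bellman operator is $\Gamma_t(V)(x)=\mathbb E[e(\zeta_t)]$. The boundary of a convex set is negligible, so for each $x$ we have $\zeta_t\in D$ almost surely. By Proposition 1, the convex function $\Gamma_t(V)$ is therefore continuous on $K_t$. The operator $\Gamma_t$ is monotone and nonexpansive for the supremum norm.

The Bellman functions are $V^*_T=\Phi_T$ and $V^*_t=\Gamma_t(V^*_{t+1})$. They define the optimal policy $\pi^*$ and the optimal trajectory $(X^*_t)$.

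## 3 The SDDP algorithm

Set $V^k_T=\Phi_T$ for all $k$. For $1\le t\le T-1$, start from an affine function $V^0_t\le\Gamma_t(V^0_{t+1})$ on $K_t$. Let $\pi^k$ be the policy that solves the stage problems with future costs $V^k_{t+1}$.

**Algorithm 1** *For $k=0,1,\dots$:*

- *Drawing: draw a copy of $W=(W_0,\dots,W_{T-1})$, independently of the past.*
- *Simulation pass: run $\pi^k$ with this noise, and call $x^{k+1}_t$ the resulting trial points.*
- *Optimization pass: for $t=T-1,\dots,1$, let $V^{k+1}_t$ be the maximum of $V_t^k$ and of an affine minorant of $\Gamma_t(V^k_{t+1})$ that is exact at $x_t^{k+1}$.*

This is the variant called SDDP-RIMA in [3]. Everything below also holds for the usual backward pass, which uses $\Gamma_t(V^{k+1}_{t+1})$.

**Assumption 2** *The $W_t$ are independent, and the law of $W_t$ has the same null sets as that of $\xi_t$. The minorants exist and their slopes are bounded by a constant.*

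We denote by $\mathbb P$ and $\mathbf E$ the probability and expectation over runs of the algorithm. Given the run, let $(X^k_t)$ be the trajectory of $\pi^k$ driven by the noise $\xi$. The symbol $\mathbb E$ refers to this noise only. Let $\mu^k_t$ and $\mu_t^*$ be the laws of $X^k_t$ and $X_t^*$. For $1\le t\le T-1$, put

$$N^k_t:=\text{the codimension of the cell of }V^k_t\text{ that contains }X^k_t.$$

Thus $N^k_t+1$ independent cuts are binding in the stage problem that produces $X^k_t$.

**Remark 1** The inflow component of $W_t$ also has a conditional density. Theorems 1 and 2 hold, with the same proofs, when $(X_t^k)$ and $(X_t^*)$ are driven by $W$ instead of $\xi$. They then describe the trial points themselves.

## 4 Convergence analysis

We proceed in three parts. We first express the codimension of the cell through the way $Z_r$ changes volumes, and show that this expression passes to the limit. We then apply it along trajectories. Finally we measure the effect on the error in dimension one.

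### 4.1 A Steiner formula for the stage problem

**Proposition 2** *For each admissible pair there are measurable functions $\theta_0,\dots,\theta_d:D\to[0,1]$, with sum one, such that*

$$|Z_r(E)|=\int_E\sum_{j=0}^d\theta_j(z)\,r^j\,dz\qquad\text{for all Borel }E\subset D\text{ and all }r>0.\tag{4}$$

*They have the following properties.*

1. *If $\nabla g$ is Lipschitz, then $v$ is differentiable almost everywhere. The eigenvalues $\lambda_i$ of its Jacobian $\Lambda$ lie in $[0,1]$, they are all zero only if $\Lambda=0$, and*
$$\sum_j\theta_jr^j=\det(I-\Lambda+r\Lambda)=\prod_{i=1}^d(1-\lambda_i+r\lambda_i).\tag{5}$$
2. *If $(V_n,h_n)\to(V,h)$, then $\theta^n_j\to\theta_j$ weakly-$*$ in $L^\infty(D)$, where $\theta_j^n$ is extended by zero outside $D^n$.*
3. *If $V$ is polyhedral, then for almost every $z$ we have $\theta_j(z)=1$, where $j$ is the codimension of the cell containing $y(z)$.*

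*Proof* **Step 1: $\nabla g$ Lipschitz.** Let $P$ be the proximal map of $V$, and $q(w):=w-P(w)$. The map $w\mapsto(P(w),q(w))$ is a bijection from $\mathbb R^d$ onto the graph of $\partial V$. Almost everywhere the Jacobian $P'$ is symmetric with $0\le P'\le I$. Put

$$G_r(w):=P(w)+r\nabla g(q(w)).$$

This map is Lipschitz. If $g_\epsilon$ is a mollification of $g$, the Jacobian of $\nabla g_\epsilon\circ q$ is $(\nabla^2g_\epsilon\circ q)(I-P')$. Let $S$ be a weak-$*$ cluster point of the bounded fields $\nabla^2g_\epsilon\circ q$ as $\epsilon\to0$. Then $S$ is symmetric positive semidefinite, and almost everywhere

$$G_r'=P'+rS(I-P').$$

Let $\Delta_r:=\det G'_r$. If $P'$ is invertible, then

$$\Delta_r=\det P'\cdot\det\big(I+rS(P'^{-1}-I)\big).$$

A product of two positive semidefinite matrices has nonnegative eigenvalues. So $\Delta_r$ is a polynomial in $r$ with nonnegative coefficients and real nonpositive roots. In general, replace $P'$ by $(1-\epsilon)P'+\epsilon I$ and let $\epsilon\to0$. The same conclusion holds, unless $\Delta_r$ is identically zero. This last case occurs exactly when $\Delta_1=0$.

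By (2), $G_r^{-1}(z)=y_r(z)+\partial e_r(z)$, which is a single point for almost every $z\in D_r$. Moreover $G_r^{-1}(Z_r(E))=G_1^{-1}(E)$. The area formula [8], applied to $G_r$ and then to $G_1$, gives

$$|Z_r(E)|=\int_{G_1^{-1}(E)}\Delta_r\,dw=\int_E\frac{\Delta_r}{\Delta_1}\big(G_1^{-1}(z)\big)\,dz.$$

This is (4).

For almost every $z\in D$, the set $G_1^{-1}(z)$ is a single point at which the above Jacobian formulas hold and $\Delta_1>0$. Indeed, $G_1$ maps null sets and the set $\{\Delta_1=0\}$ to null sets. At such a $z$ the set-valued map $G_1^{-1}=y+\partial e$ is continuous. It is therefore differentiable, with derivative $(G'_1)^{-1}$. Hence $y=P\circ G_1^{-1}$ and $v$ are differentiable at $z$, with

$$I-\Lambda=P'(G_1')^{-1},\qquad\Lambda=S(I-P')(G_1')^{-1}.$$

This proves (5).

If $\lambda_i\ne0$, then $1-1/\lambda_i$ is a root of (5), so $\lambda_i\in(0,1]$. If all the $\lambda_i$ vanish, then $P'$ is invertible and $S(P'^{-1}-I)$ has zero trace. A product of two positive semidefinite matrices with zero trace is zero, so $\Lambda=0$.

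**Step 2: passage to the limit.** Let $m_r(E):=|Z_r(E)|$. For $\varphi\in C_c(D)$,

$$\int\varphi\,dm_r=\int_{D_r}\varphi(Z_r^{-1}(z))\,dz.$$

Let $(V_n,h_n)\to(V,h)$. By Proposition 1, for large $n$ the functions $\varphi\circ(Z^n_r)^{-1}$ are supported in a fixed compact subset of $D_r$, and they converge uniformly. Thus $\int\varphi\,dm^n_r\to\int\varphi\,dm_r$ for each $r>0$.

Apply this first to $V_n=V$ and $h_n=h+\|\cdot\|^2/n$, which Step 1 covers. Any weak-$*$ cluster point of $(\theta^n_j)_j$ satisfies (4), so (4) holds for every admissible pair.

For an arbitrary convergent sequence, the polynomials $r\mapsto\int\varphi\,dm^n_r$ have degree at most $d$ and converge pointwise. Their coefficients therefore converge. Since $0\le\theta^n_j\le1$, item 2 follows by density of $C_c(D)$ in $L^1(D)$.

**Step 3: $V$ polyhedral.** Let $F$ be a cell of codimension $j$, let $L$ be its direction space, and let $\Pi$ be the orthogonal projection onto $L^\perp$. On $F$ the subdifferential of $V$ is a fixed set $F^\circ$, contained in a translate of $L^\perp$. Put $C:=\nabla g(F^\circ)$ and $E:=\{z\in D\mid y(z)\in F\}$. By (2), $Z_r(E)$ coincides with $F+rC$ outside the boundary of $D_r$.

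The projection $\Pi$ is injective on $C$. Indeed, suppose that $p,p'\in F^\circ$ and $\nabla g(p)-\nabla g(p')\in L$. Then $\langle\nabla g(p)-\nabla g(p'),p-p'\rangle=0$, and strict convexity of $h$ forces $\nabla g(p)=\nabla g(p')$.

Each nonempty fibre of $\Pi$ in $F+rC$ is therefore one translate of $F$. Fubini's theorem gives

$$|Z_r(E)|=r^j\,|F|_{d-j}\,|\Pi C|_j=r^j|E|.$$

Comparing with (4), we find $\theta_j=1$ almost everywhere on $E$. ∎

**Remark 2** By (4), the $\theta_j$ depend only on the map $y$, and they do so locally. If two pairs have the same map $y$ on a Borel set, their coefficients agree almost everywhere on that set. Defining $\theta_j$ as a limit of averages over balls gives versions that are jointly measurable in $(x,\eta,z)$.

For $j=0$ the weak convergence of item 2 can be strengthened.

**Proposition 3** *Let $(V_n,h_n)\to(V,h)$ with $V_n$ polyhedral, and let $\rho\in L^1(D)$. The image of $\theta^n_0\rho\,dz$ under $y^n$ is absolutely continuous. It converges in total variation to the image of $\theta_0\rho\,dz$ under $y$.*

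*Proof* Extend $\rho$ by zero. Let $F$ be a cell of full dimension on which $V_n$ has slope $p$. Then $y^n(z)\in F$ exactly when $z\in F+\nabla g_n(p)$, and on that set $y^n$ is a translation. By Proposition 2(3), the image measure has the density

$$\tilde\rho_n(y)=\rho\big(y+\nabla g_n(\nabla V_n(y))\big),\qquad y\in K.$$

Suppose first that $\rho\in C_c(D)$. We have $\nabla V_n\to\nabla V$ almost everywhere on $K$ [19, Theorem 24.5]. By dominated convergence, $\tilde\rho_n$ converges in $L^1(K)$. For continuous $\varphi$, Propositions 1 and 2(2) give

$$\int\varphi\,\tilde\rho_n=\int\varphi(y^n)\,\theta_0^n\,\rho\ \longrightarrow\ \int\varphi(y)\,\theta_0\,\rho,$$

which identifies the limit. All the image measures depend on $\rho$ through linear contractions, so the result extends to $L^1(D)$. ∎

### 4.2 Binding cuts and total variation

Assumptions 1 and 2 are in force from now on. The next proposition is essentially the convergence theorem of [3]. We give a short proof in the present setting.

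**Proposition 4** *$\mathbb P$-almost surely, $V^k_t$ converges uniformly on $K_t$ to a convex function $V^\sharp_t\le V_t^*$. The policy defined by the $V^\sharp_t$ generates the trajectory $(X^*_t)$, and $X^k_t\to X^*_t$ for almost every value of the noise.*

*Proof* By induction, $V^k_t\le\Gamma_t(V^k_{t+1})\le V^*_t$. The sequence $(V^k_t)_k$ is nondecreasing and equi-Lipschitz, so it converges uniformly. Let $(X^\sharp_t)$ be the trajectory defined by the limits. Proposition 1 and induction on $t$ give $X^k_t\to X_t^\sharp$ for almost every noise.

The residuals $R^k_t:=\Gamma_t(V^k_{t+1})-V^k_t\ge0$ are uniformly bounded and converge uniformly to a continuous function $R^\sharp_t$. At the trial points,

$$R^k_t(x^{k+1}_t)\le\sup_{K_t}(V^{k+1}_t-V^k_t)\to0.$$

If uniformly bounded random variables tend to zero almost surely, so do their conditional expectations along a filtration [5, Theorem 2]. Condition on the first $k$ iterations. We obtain that the mean of $R_t^k(X^k_t)$ under the noise $W$ tends to zero, $\mathbb P$-almost surely. Hence $R_t^\sharp(X^\sharp_t)=0$ almost surely under $W$, and by Assumption 2 also under $\xi$.

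Summing these equalities from $t$ to $T-1$ shows that $V^\sharp_t(X_t^\sharp)$ is the expected remaining cost of a feasible policy started at $X_t^\sharp$. Thus $V^\sharp_t(X^\sharp_t)=V^*_t(X^\sharp_t)$. The point $X^\sharp_t$ solves the stage problem with future cost $V_t^\sharp\le V^*_t$, and these two functions agree at that point. It therefore solves the stage problem with future cost $V_t^*$. Uniqueness and induction on $t$ give $X^\sharp_t=X^*_t$. ∎

For $1\le t\le T-1$, let $\theta_{t,j}$ be the coefficient $\theta_j(\zeta_{t-1})$ of the pair $\big(V^*_t,\ h_{t-1,X^*_{t-1},\eta_{t-1}}\big)$. In the strongly convex case, let $\lambda_{t,1},\dots,\lambda_{t,d}\in[0,1]$ be the eigenvalues of the optimal feedback gain

$$\Lambda_t:=-\frac{\partial\,(B_{t-1}\pi^*_{t-1})}{\partial\zeta}\,(X^*_{t-1},\xi_{t-1}).$$

It exists almost surely by Proposition 2(1). We can now state the main results.

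**Theorem 1** *Let Assumptions 1 and 2 hold. Let $N^*_1,\dots,N^*_{T-1}$ be conditionally independent given $\xi$, and let $N^*_t$ equal $j$ with conditional probability $\theta_{t,j}$. Then $\mathbb P$-almost surely, for every bounded measurable $\varphi$,*

$$\mathbb E\,\varphi(\xi,N^k_1,\dots,N^k_{T-1})\ \longrightarrow\ \mathbb E\,\varphi(\xi,N^*_1,\dots,N^*_{T-1}).$$

*In the strongly convex case, $N^*_t$ is distributed, given $\xi$, as a sum of $d$ independent Bernoulli variables with parameters $\lambda_{t,1},\dots,\lambda_{t,d}$.*

*Proof* Fix a run for which Proposition 4 holds. The last noise $\xi_{T-1}$ plays no role and can be integrated out. By linearity and density in $L^1$, it suffices to treat products $\varphi=\prod_{s=0}^{T-2}\varphi_s(\xi_s,N_{s+1})$ of bounded functions.

Let $F^k_t(x)$ be the expectation of the product of the factors with $s\ge t$ when $\pi^k$ is started from $x$ at time $t$. Thus $F^k_{T-1}=1$. By Proposition 2(3),

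$$F^k_t(x)=\mathbb E\int\sum_j\theta^k_j(z)\,\varphi_t(\eta_t,z,j)\,F^k_{t+1}(y^k(z))\,\rho_t(z\mid\eta_t)\,dz,\tag{6}$$

where $\theta^k$ and $y^k$ belong to the pair $(V^k_{t+1},h_{t,x,\eta_t})$. Define $F^\sharp_t$ by the same recursion with $V^\sharp_{t+1}$.

We show by backward induction that $x_k\to x$ implies $F^k_t(x_k)\to F^\sharp_t(x)$. Fix $\eta_t$. The pairs $(V^k_{t+1},h_{t,x_k,\eta_t})$ converge to $(V^\sharp_{t+1},h_{t,x,\eta_t})$. By Proposition 1 and the induction hypothesis, the factor multiplying $\theta_j^k$ in (6) converges in $L^1(D)$. By Proposition 2(2), $\theta^k_j$ converges weakly-$*$. The integral thus converges, and dominated convergence in $\eta_t$ completes the induction.

In particular $F^k_0(x_0)\to F^\sharp_0(x_0)$. Now take $x=X^*_t$. By Proposition 4, the maps $y$ associated with $V^\sharp_{t+1}$ and with $V^*_{t+1}$ agree almost everywhere on $\{\rho_t(\cdot\mid\eta_t)>0\}$, for almost every $(X_t^*,\eta_t)$. By Remark 2 their coefficients agree there too. So $F^\sharp_0(x_0)$ is the announced limit. The last assertion is formula (5). ∎

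**Theorem 2** *Let Assumptions 1 and 2 hold and let $1\le t\le T-1$. Then $\mathbb P$-almost surely the absolutely continuous part of $\mu^k_t$ converges in total variation to the measure $A\mapsto\mathbb E[\theta_{t,0}\mathbf 1_A(X^*_t)]$. If $\mu^*_t$ has a density, then*

$$\lim_{k\to\infty}d_{TV}(\mu^k_t,\mu^*_t)=1-\mathbb E\,\theta_{t,0}.\tag{7}$$

*The same statements hold for the laws of the trajectories $(X_1,\dots,X_{T-1})$, with $\prod_t\theta_{t,0}$ in place of $\theta_{t,0}$.*

*In the strongly convex case, $\theta_{t,0}=\prod_i(1-\lambda_{t,i})$, and the limit (7) is zero only if $\Lambda_t=0$ almost surely.*

*Proof* On the event $\{N^k_t\ge1\}$ the state lies in a fixed finite union of cells of lower dimension, which is a null set.

For the event $\{N^k_t=0\}$, condition on $\xi_0,\dots,\xi_{t-2}$ and $\eta_{t-1}$. Since $X^k_{t-1}\to X^*_{t-1}$, Proposition 3 applies with $\rho=\rho_{t-1}(\cdot\mid\eta_{t-1})$. Integrate its conclusion, and replace $V^\sharp_t$ by $V^*_t$ as in the proof of Theorem 1. This gives the first assertion.

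Suppose that $\mu_t^*$ has a density. The limit measure is dominated by $\mu^*_t$ and has mass $\mathbb E\theta_{t,0}$. The $L^1$ distance between the density of $\mu^*_t$ and that of the absolutely continuous part of $\mu^k_t$ therefore tends to $1-\mathbb E\theta_{t,0}$. The singular mass of $\mu^k_t$ has the same limit. The distance $d_{TV}$ is half the sum of these two quantities, which proves (7).

The law of the trajectory, restricted to $\{N^k_1=\dots=N^k_{T-1}=0\}$, has a density $\prod_t\tilde\rho^{\,k}_t(x_{t-1},x_t)$, and the rest of this law is singular. Here $\tilde\rho^{\,k}_t(x,\cdot)$ is the density of Proposition 3, averaged over $\eta_{t-1}$. It has mass at most one and converges in $L^1$ for each fixed $x$. By induction on the number of factors, the product converges in $L^1$. Its limit is the law of the optimal trajectory weighted by $\prod_t\theta_{t,0}$, and we conclude as before.

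The last assertion follows from Proposition 2(1). ∎

**Remark 3** Suppose that no constraint is active and that the data are twice differentiable. Let $H=\nabla^2V^*_t(X_t^*)$, and assume that $R=\nabla^2_{uu}c_{t-1}$ is positive definite. Then $\Lambda_t$ is the Riccati gain $B(R+B^\top HB)^{-1}B^\top H$.

For example, take $A_t=B_t=I$, $K_t=[-1,1]^d$, $M_t=[-4,4]^d$, $x_0=0$, and $\zeta_t$ uniform on $[-1,1]^d$. Let $c_t=\frac12\|u\|^2+\frac14\|x\|^2$ and $\Phi_T=\frac12\|x\|^2$. Then $V^*_t=\frac12\|x\|^2+\text{const}$ and $X^*_{t+1}=\frac12(X^*_t+\zeta_t)$. The $N^k_t$ are asymptotically independent and binomial with parameters $(d,\frac12)$. The total variation distance tends to $1-2^{-d}$ for one state, and to $1-2^{-d(T-1)}$ for the trajectory.

For the mean number of binding cuts there is also a bound at finite accuracy. It uses the integration by parts familiar from the study of degrees of freedom in constrained regression [16].

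**Proposition 5** *In the strongly convex case, suppose that $\|B_t\|\le\beta$. Suppose also that each $\rho=\rho_t(\cdot\mid\eta)$ belongs to $W^{1,1}(\mathbb R^d)$ and satisfies $\int\|\nabla\rho\|^2/\rho\le\mathcal I$. Let $n_t(x,\eta):=\int\operatorname{tr}\Lambda(z)\,\rho_t(z\mid\eta)\,dz$, computed for the pair $(V^*_{t+1},h_{t,x,\eta})$. If $\pi^k$ has expected cost $V^*_0(x_0)+\varepsilon$, then*

$$\sum_{t=0}^{T-2}\mathbb E\Big[\big(\mathbb E[N^k_{t+1}\mid X^k_t,\eta_t]-n_t(X^k_t,\eta_t)\big)^2\Big]\le\frac{2\beta^2\mathcal I}{\alpha}\,\varepsilon.$$

*Proof* For $\varphi\in C^1_c(D)$ and $r$ near one, (4) gives

$$\int_D\varphi(y+rv)\sum_j\theta_jr^j\,dz=\int\varphi\,dz.$$

Differentiating at $r=1$ yields $\int\varphi\sum_jj\theta_j=-\int\langle\nabla\varphi,v\rangle$. The map $v$ is bounded, and $\rho$ vanishes almost everywhere outside the convex set $D$. By dilation and mollification, the identity extends to $\varphi=\rho$.

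Apply it to $V^k_{t+1}$ and to $V^*_{t+1}$ at the same $(x,\eta)$, and let $u^k$ and $u^*$ be the two controls. By the Cauchy–Schwarz inequality, the squared difference of the two means is at most $\mathcal I\beta^2\int\|u^k-u^*\|^2\rho$.

By strong convexity, $\frac\alpha2\|u^k-u^*\|^2$ is at most the suboptimality of $u^k$ in the stage problem with future cost $V^*_{t+1}$. Along the trajectory of $\pi^k$, the expectations of these suboptimalities telescope to $\varepsilon$. ∎

### 4.3 The error in dimension one

We now compare SDDP with a method that knows the optimal distribution of the state. Let $d=1$ and $T=2$, with $\eta_0$ constant. Write $K=K_1$, $V=V^*_1$ and $h=h_{0,x_0,\eta_0}$, and put $\chi(y):=y+g'(V'(y))$.

**Assumption 3**

1. *The inflows in $\xi_0$ and $W_0$ have densities $\rho$ and $w$. Both are continuous and positive on a compact interval $I$, and zero outside it.*
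2. *$V$ is $C^2$ on $K$ with $V''>0$, $g$ is $C^2$ on $V'(K)$ with $g''>0$, and $I\subset\chi(K)$.*
3. *The cuts are tangents to $V$, and the initial one is taken at a point of $\chi^{-1}(I)$.*

On $I$ the optimal next state is $y=\chi^{-1}$. The gain is $\lambda=1-y'\in(0,1)$, and $e''=\lambda/g''$, where $g''$ is evaluated at $e'$. Let $e^k$ and $y^k$ belong to the pair $(V_1^k,h)$. The error of the lower bound is

$$\varepsilon_k:=V_0^*(x_0)-\Gamma_0(V^k_1)(x_0)=\int_I(e-e^k)\,\rho\,dz.$$

We use the following result [6], [4, Theorems 3 and 4]. Start from an interval of length one. Let each interval split at a rate equal to its length, in proportions $\sigma$ and $1-\sigma$, where the proportions are independent copies of a variable $\sigma\in(0,1)$. Assume that the law of $\sigma$ is not purely atomic and that $\psi(b):=1-E[\sigma^b+(1-\sigma)^b]$ is finite for some $b<1$. Then the expected sum $m(s)$ of the cubes of the lengths at time $s$ satisfies

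$$\lim_{s\to\infty}s^2m(s)=\frac1{\psi'(1)\,\psi(2)}.\tag{8}$$

**Theorem 3** *Under Assumptions 1–3, with $d=1$ and $T=2$,*

$$\lim_{k\to\infty}k^2\,\mathbf E\,\varepsilon_k=\frac14\int_I\frac{\rho\,e''\,(1-\lambda^2)}{w^2\,\kappa(\lambda)}\,dz,\qquad\kappa(\lambda):=\Big(1+\frac\lambda2\Big)\big(1+(2\ln2-1)\lambda\big).\tag{9}$$

*If each trial point is replaced by the optimal state for the same draw, then (9) holds with $\kappa$ replaced by $1$.*

*Proof* The letters $c$ and $C$ denote positive constants that depend only on the data.

**Step 1: the splitting rule.** Call *node* the image under $\chi$ of a point at which a cut was taken. The nodes divide $I$ into *pieces*. A piece is *inner* if both its ends are nodes, which is the case for all pieces but at most two.

At a node $z'=\chi(x')$ we have $y^k(z')=x'$, and $e^k$ is tangent to $e$. The map $y^k$ is nondecreasing. So a draw in a piece creates a node either in the closure of that piece or outside $I$. For a piece of length $\ell$:

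- (i) its contribution to $\varepsilon_k$ is at most $C\ell^3$;
- (ii) a draw in it splits it, with probability at least $c$, into two parts of length at least $c\ell$.

To see this, let $z'=\chi(x')$ be a node at one end of the piece. Tangency and convexity of $e^k$ give $e-e^k\le C(z-z')^2$, whence (i).

Since $V''$ is bounded above and below, $V^k_1$ coincides with the tangent at $x'$ up to distance $c\ell$ from $x'$, on the side of the piece. A draw $z$ in the piece with $|z-z'|\le c\ell$ therefore gives the trial point $x'+z-z'$. The new node is at a distance from $z'$ between $|z-z'|$ and $C|z-z'|$, whence (ii).

Now consider an inner piece of length $\ell\to0$ containing $z$, and write $\lambda=\lambda(z)$. The following estimates are uniform in $z$. The preimage of the piece under $\chi$ has length $(1-\lambda)\ell+o(\ell)$. The two tangents at the ends of this preimage cross at its midpoint, up to $o(\ell)$. Hence $y^k$ has slope one on two outer parts of the piece, each of length $(1-\lambda)\ell/2+o(\ell)$. On the middle part, of length $\lambda\ell+o(\ell)$, it stays at the kink.

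Rescale the piece to $[0,1]$. A draw at $s$ creates a node at $\sigma_\lambda(s)+o(1)$, where

$$\sigma_\lambda(s):=\operatorname{median}\Big\{\frac s{1-\lambda},\ \frac12,\ \frac{s-\lambda}{1-\lambda}\Big\}.$$

For uniform $s$, the variable $\sigma_\lambda(s)$ equals $\frac12$ with probability $\lambda$, and is uniform otherwise. For this law,

$$\psi(b)=1-\lambda2^{1-b}-\frac{2(1-\lambda)}{b+1},\qquad\psi'(1)\psi(2)=\frac{\kappa(\lambda)}6.$$

Let $m_\lambda$ be the corresponding function in (8).

On the outer parts $(e^k)''=0$, and on the middle part $(e^k)''=1/g''$. The function $e-e^k$ vanishes with its derivative at both ends of the piece. Integrating by parts twice, its integral over the piece is $(\lambda-\lambda^3+o(1))\ell^3/(24g'')$. So the piece contributes to $\varepsilon_k$ the amount

$$(a(z)+o(1))\,\ell^3,\qquad a:=\rho\,e''(1-\lambda^2)/24.\tag{10}$$

**Step 2: a uniform bound.** Perform the iterations at the times of a Poisson process of rate one, and write $\varepsilon(\tau)$ for the error at time $\tau$. Consider a piece of length $\ell$, and let $Q(\tau)=\sum\ell_i^3$ be the sum over its descendants after a further time $\tau$. By (ii), and then by the inequalities of Hölder and Jensen,

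$$\frac d{d\tau}\mathbf EQ\le-c\,\mathbf E\sum\ell_i^4\le-c\,\ell^{-1/2}(\mathbf EQ)^{3/2}.$$

Integrating gives

$$\mathbf EQ(\tau)\le C\ell/\tau^2.\tag{11}$$

The same argument gives $s^2m_{\lambda(z)}(s)\le C$ for all $z\in I$ and $s>0$.

**Step 3: the limit.** Fix $\delta\in(0,\frac12)$ and consider the pieces at time $\delta\tau$. Call a piece *good* if it is inner and $\delta^{-1/2}\le\tau\ell\le\delta^{-2}$. We bound the expected total length of the other pieces.

- There are on average at most $\delta\tau+2$ pieces, so those that are too short have expected total length at most $\delta^{1/2}+o(1)$.
- Those that are too long have total length at most $\delta^4\tau^2\sum\ell_i^3$. By (11), this has expectation at most $C\delta^2$.
- The remaining pieces that are not inner have total length $o(1)$.

By (i) and (11), the descendants of all these pieces contribute at most $C\delta^{1/2}+o(1)$ to $\tau^2\mathbf E\varepsilon(\tau)$.

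Take a good piece and any point $z$ in it. Between times $\delta\tau$ and $\tau$ the piece receives a Poisson number of draws. The mean of this number is $s+o(1)$, where $s:=(1-\delta)\tau\ell\,w(z)$ is bounded for fixed $\delta$. The rescaled draws are asymptotically uniform in total variation.

The new node given by the rule $\sigma_\lambda$ depends continuously on the draw and on the existing nodes. By induction on the number of draws, the rescaled nodes approach those of the splitting process with rule $\sigma_{\lambda(z)}$. The convergence is uniform in $z$ and in $\tau\ell\in[\delta^{-1/2},\delta^{-2}]$. By (10), the conditional expected contribution of the piece to $\tau^2\varepsilon(\tau)$ is

$$\ell\left(\frac{a(z)}{(1-\delta)^2w(z)^2}\,s^2m_{\lambda(z)}(s)+o(1)\right),\qquad s\ge c\,\delta^{-1/2}.$$

Average this over $z$ in the piece and sum over the good pieces. Let $\tau\to\infty$, and then $\delta\to0$. By (8) and dominated convergence,

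$$\tau^2\,\mathbf E\,\varepsilon(\tau)\ \longrightarrow\ \int_I\frac{6a}{w^2\kappa(\lambda)}\,dz.$$

The sequence $\varepsilon_k$ is nonincreasing and bounded. For each $\gamma\in(0,1)$, Poisson tail bounds therefore give

$$\mathbf E\varepsilon((1+\gamma)k)-o(k^{-2})\le\mathbf E\varepsilon_k\le\mathbf E\varepsilon((1-\gamma)k)+o(k^{-2}).$$

Letting $\gamma\to0$ proves (9).

When the trial points are the optimal states, each new node is the draw itself. Then (10) is unchanged and the splitting rule is $\sigma_0$. The same proof applies, and $\kappa(0)=1$. ∎

**Remark 4** For $w=\rho$, the second method in Theorem 3 draws its trial points independently from $\mu^*_1$. Since $1<\kappa<3\ln2$ on $(0,1)$, SDDP has a strictly smaller constant. In the example of Remark 3 with $d=1$ and $T=2$, the ratio is $\kappa(\frac12)\approx1.49$. In effect SDDP applies, with probability $\lambda$, the maximum error rule of the sandwich algorithm [20].

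By Hölder's inequality, the simulation density that minimizes (9) is proportional to $\big(\rho\,e''(1-\lambda^2)/\kappa(\lambda)\big)^{1/3}$. The cube root is familiar from polygonal approximation [15]. Among the simulation laws allowed by Assumption 3, the true law of the noise is thus in general not the best.

## 5 Conclusion

SDDP learns the optimal distribution of the state in the weak sense, but in general not in total variation. In the strongly convex case, the mass that it keeps on cells of each dimension is given in the limit by the spectrum of the optimal feedback gain. Given the noise, this limit law is the same for every admissible simulation law, every initialization and both orders of the backward pass.

The proofs use exact expectations, strict convexity in the control, and an inflow that has a density and is observed before the decision. They do not cover linear programs or finitely supported noise. The gain in accuracy due to the kinks is proved only for smooth two-stage problems with a scalar state. Whether a formula like (9) holds for longer horizons or in higher dimension is left open.
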